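# Soft Hierarchical Iteration with Falling Temperature (SHIFT): Description Length Replaces the Horizon in Misspecified Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

With a misspecified representation, policies can be evaluated only up to some error $\eta$. The best general guarantees for approximate policy iteration then need about $1/(1-\gamma)$ evaluations and lose about $\eta/(1-\gamma)$. We prove that in both places the horizon can be replaced by the *description length* of the policy one competes with. After $O(D\log(D/\varepsilon))$ evaluations, our algorithm, SHIFT, is within $\varepsilon+O(\eta D)$ of every policy whose decisions take at most $D$ nats to encode. This holds in every Markov Decision Process (MDP) with values in $[0,1]$, and the dependence on $D$ is optimal up to logarithms. Consequently, SHIFT matches every hierarchical policy with $k$ option switches, using $\tilde O(k)$ evaluations and losing $\tilde O(k\eta)$, without being given a partition. We also obtain a horizon-free rate for natural policy gradient, and a nearly linear time algorithm for optimal stopping on arbitrary finite Markov chains.

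## 1 Introduction

Reinforcement Learning (RL) often has to work with a representation that is too weak for the task. Mankowitz, Mann and Mannor (2016) proposed repairing such problems with options (Sutton et al., 1999). Their algorithm, IHOMP, runs one simple policy in each cell of a partition, and uses Regularized Option Interruption (ROI; Mankowitz et al., 2014) to move the cell boundaries. With $m$ cells, their guarantee needs about $1/(1-\gamma)$ sweeps and multiplies the evaluation error by $m/(1-\gamma)^2$. These bounds are no better than those for flat policy iteration (Bertsekas and Tsitsiklis, 1996).

**What should a hierarchy provide?** An agent that crosses five rooms makes five high-level decisions, however many steps each room takes. One would like the cost of learning, and the damage from misspecification, to depend on the number five. Options with *given* termination conditions are known to reduce the number of planning iterations (Mann and Mannor, 2014). But the termination conditions are the partition, which is what we would like to learn.

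**Why is learning the partition hard?** If an option may be interrupted anywhere, every time step is a decision again. Section 7 shows that greedy interruption can need $\Omega(1/(1-\gamma))$ iterations, or lose $\Omega(\eta/(1-\gamma))$, even when the optimal policy switches only once.

**Proposed Algorithm:** Soft Hierarchical Iteration with Falling Temperature (SHIFT) uses policy evaluation as a black box. It starts from a prior that rarely interrupts, penalizes departures from that prior, and repeatedly halves the penalty. It changes an action probability only as far as the inexact evaluation justifies. Under this prior a switch costs logarithmically many nats, and a long stretch without a switch costs almost nothing.

**Contributions:** **(1)** Theorem 1 shows, for every MDP and every prior, that description length controls both the number of evaluations and the amplification of their errors. **(2)** Theorem 2 obtains the same amplification from unregularized evaluations, and gives a horizon-free rate for natural policy gradient. **(3)** Theorem 3 shows that SHIFT competes with all partitions at once. **(4)** Theorem 4 gives nearly linear time algorithms for optimal stopping and for interruption with a switching fee. **(5)** Theorem 5 gives lower bounds that match Theorem 1 up to logarithms.

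## 2 Background

An MDP has a measurable state space $S$, action sets $A(s)$ contained in a fixed finite set, and a bounded reward $r$. Its transition kernel $P(\cdot|s,a)$ has mass at most one, and the missing mass ends the episode. We assume that the expected number of steps is at most some finite $H$, from every state and however actions are chosen. A discounted MDP is the case where each kernel has mass $\gamma$.

Policies are stationary and may be randomized. All functions are measurable, and logarithms are natural unless marked. Write $P_af(s)=\int f\,dP(\cdot|s,a)$, and let $P_\pi$ and $r_\pi$ denote averages over $a\sim\pi(\cdot|s)$. Since $\sum_tP_\pi^t1\le H$, bounded functions $f,g$ satisfy

$$f\le g+P_\pi f\quad\Longrightarrow\quad f\le\sum_{t\ge0}P_\pi^t g, \tag{1}$$

and likewise with $\ge$ or $=$. The value of $\pi$ is $V^\pi=\sum_tP_\pi^tr_\pi$. A deterministic policy attains the optimal value $V^*$.

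Fix a *prior* policy $\pi_0$ with $\pi_0(a|s)\ge p_{\min}>0$, and a number $R\ge\|V^*-V^{\pi_0}\|_\infty$. At temperature $\tau\ge0$, the regularized values (Geist et al., 2019) are

$$V^\pi_\tau=\sum_{t\ge 0}P_\pi^t\big(r_\pi-\tau\,\mathrm{KL}(\pi\|\pi_0)\big),\qquad Q^\pi_\tau(s,a)=r(s,a)+P_aV^\pi_\tau(s).$$

The divergence is taken state by state. Note that $V_0^\pi=V^\pi$ and that $V_\tau^\pi$ is nonincreasing in $\tau$.

An **evaluator with error $\eta$** takes $(\pi,\tau)$ and returns $\hat Q$ with $\|\hat Q-Q^\pi_\tau\|_\infty\le\eta$. This is ordinary policy evaluation with a known term subtracted from the reward. The error may be adversarial and persistent, as misspecification error is.

## 3 Describing Hierarchical Policies

**Definition 1.** The **description length** of a policy $\sigma$ from state $s$ is

$$L^\sigma(s)=\mathbb E^\sigma\Big[\sum_t\log\frac1{\pi_0(a_t|s_t)}\;\Big|\;s_0=s\Big].$$

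This is the expected number of nats needed to communicate the actions of $\sigma$ to someone who sees the states. The states themselves are not encoded, so $L^\sigma$ can be small even when the decision regions of $\sigma$ are very complicated. Description length has long been used as an objective for discovering skills (Thrun and Schwartz, 1995). Here it measures the complexity of planning.

Now take a discounted MDP with rewards in $[0,1]$ and a library of $m$ option policies. Option $o$ has one-step reward $r_o$ and stochastic kernel $P_o$. Let $\rho\in[0,1]$ be a fee for interrupting, as in the deliberation cost of Harb et al. (2018). The fee may be zero.

The **Option-MDP** has states $(s,o)$, meaning that $o$ is running, and $(s,\bot)$, meaning that no option is running.

- At $(s,o)$, the action *continue* earns $r_o(s)$ and moves to $(s',o)$ with kernel $\gamma P_o(ds'|s)$.
- At $(s,o)$, the action *interrupt* earns $-\rho$ and moves to $(s,\bot)$ with probability one.
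- At $(s,\bot)$, the action *select $o$* has the same effect as *continue* at $(s,o)$.

Here $H=2/(1-\gamma)$. A *hierarchical policy* is any policy of the Option-MDP. It has **$k$ switches** if, from every state, its expected discounted number of selections is at most $k$. For example, a partition with one option per cell gives a hierarchical policy that interrupts when the current cell calls for another option. Its number of switches is at most one plus the largest expected discounted number of boundary crossings.

Our prior interrupts with probability $(1-\gamma)/2$ and selects uniformly. A *continue* then costs at most $1-\gamma$ nats, and at most $1/(1-\gamma)$ of them occur in expectation. Every interruption is followed by a selection. Hence a policy with $k$ switches satisfies

$$\|L^\sigma\|_\infty\le D_k:=1+k\log\frac{2m}{1-\gamma}. \tag{2}$$

## 4 Soft Hierarchical Iteration with Falling Temperature (SHIFT)

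We first define the update at one state. Its inputs are the current action distribution $\pi$, an anchor distribution $\nu$, estimates $\hat Q$, and a temperature $\tau>0$. Let $\mathrm{Update}(\pi,\nu,\hat Q,\tau)$ be the distribution

$$p(a)=\text{the point of }\Big[c\,\nu(a)e^{(\hat Q(a)-\eta)/\tau},\;c\,\nu(a)e^{(\hat Q(a)+\eta)/\tau}\Big]\text{ nearest to }\pi(a), \tag{3}$$

where $c>0$ is chosen so that $\sum_ap(a)=1$. Each $p(a)$ is continuous, nondecreasing and piecewise linear in $c$, and ranges from $0$ to $\infty$. So $p$ exists, is unique, and can be found by sorting $2|A(s)|$ breakpoints.

For $\eta=0$, this is the usual softmax update. For $\eta>0$, a probability stays where it is unless the evaluation rules it out. That principle comes from the confident policy iteration of Weisz et al. (2022), and (3) is a soft version of it.

---

**Algorithm 1: SHIFT**

**Require:** evaluator with error $\eta$, prior $\pi_0$, final temperature $\tau$, integers $J,K$.

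1. $\pi\leftarrow\pi_0$
2. **for** $j=1,\dots,J$, with $\tau_j=2^{J-j}\tau$, **do**
3. &emsp;**repeat** $K$ times
4. &emsp;&emsp;**Policy Evaluation:** obtain $\hat Q$ for $(\pi,\tau_j)$
5. &emsp;&emsp;**Policy Update:** $\pi(\cdot|s)\leftarrow\mathrm{Update}\big(\pi(\cdot|s),\pi_0(\cdot|s),\hat Q(s,\cdot),\tau_j\big)$ for all $s$
6. **return** $\pi$

---

Line 5 does not require enumerating the states. It suffices to store the functions $\hat Q$ and replay the updates at a state when its action is needed.

## 5 Analysis of SHIFT

The main theorem makes no assumption about the optimal policy, the dynamics or the size of the state space. The horizon $H$ does not appear in it.

**Theorem 1.** *Let $D\ge1$, and let $0<\tau\le R$ with $\tau\ge8\eta$. Run SHIFT with $J=\lceil\log_2(2R/\tau)\rceil$ and $K=\lceil4D\rceil+2$. The returned policy $\pi$ satisfies*

$$V^\pi(s)\ge V^\sigma(s)-\tau\big(L^\sigma(s)+\tfrac12\big)$$

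*for all states $s$ and all policies $\sigma$ with $\|L^\sigma\|_\infty\le D$.*

*In particular, for any positive $\varepsilon\in[12\eta D,R]$, the choice $\tau=2\varepsilon/(3D)$ loses at most $\varepsilon$ and uses $O(D\log(3RD/\varepsilon))$ evaluations.*

The proof has three parts and is given in full in the supplementary material. First, the update never lowers the regularized value, whatever the evaluation errors are. Its error on an action $a$ is proportional to $1-p(a)$, so it can be charged to the cost of encoding $a$ (Lemma 1).

Second, each iteration lowers the largest regularized deficit to $\sigma$ by a constant multiple of the temperature, until the deficit is of the order of the temperature (Lemma 2). This step replaces the usual $\gamma$-contraction. It uses an exponential comparison function, in the spirit of Khas'minskii's (1959) lemma.

Third, halving the temperature raises the deficit by at most $D$ times the new temperature. So $O(D)$ iterations remove the increase.

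With the uniform prior, every policy of a discounted MDP has $L^\sigma\le\log|A|/(1-\gamma)$. Up to logarithms, Theorem 1 therefore recovers the best worst-case bounds for approximate policy iteration (Scherrer and Lesner, 2012; Weisz et al., 2022).

Soft policy iteration and decreasing regularization are themselves well known. Cen et al. (2022) prove convergence at rate $\gamma$, and quadratic convergence near the optimum. Li et al. (2024) anneal the regularizer. Johnson et al. (2023) show that policy mirror descent attains rate $\gamma$ and that this is optimal in the worst case. These global bounds grow at least linearly with $1/(1-\gamma)$.

**Unregularized evaluations.** Misspecification is usually measured on the ordinary functions $Q^\pi=Q^\pi_0$. These suffice if we use more evaluations and compare with an optimal policy.

**Theorem 2.** *Suppose that a deterministic optimal policy has description length at most $D\ge1$ from every state. Let $0<\varepsilon<R$ with $\varepsilon\ge192\eta D$, and set*

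$$J=\lceil\log_2(R/\varepsilon)\rceil,\qquad K=\lceil300D^2J\rceil,\qquad \theta=6D/K.$$

*Start from $\pi_0$. For $j=0,\dots,J-1$, perform $K$ updates*

$$\pi\leftarrow\mathrm{Update}(\pi,\pi,\hat Q,2^{-j}R/\theta),\qquad\text{where }\|\hat Q-Q^\pi\|_\infty\le\eta.$$

*After these $O(D^2J^2)$ evaluations, $\|V^*-V^\pi\|_\infty\le\varepsilon$.*

For $\eta=0$, the update is $\pi'\propto\pi\exp(\alpha Q^\pi)$, with a step size $\alpha$ that doubles in each phase. This is exactly softmax natural policy gradient (Kakade, 2001). Its iteration count is thus controlled by the log-likelihood of optimal behavior under the initial policy, however long the episodes are.

Theorem 2 also applies to linear features. Consider a finite discounted MDP with a simulator, and suppose every $Q^\pi$ is uniformly within $\varepsilon_0$ of the span of $d$ features. Lattimore et al. (2020) show that least squares on a core set, with rollout estimates accurate to $\varepsilon_0$, has uniform error at most $(1+2\sqrt{2d})\varepsilon_0$. With this evaluator, Theorem 2 gives loss $O(\sqrt d\,\varepsilon_0D)$ with high probability, using polynomially many samples. The corresponding bound of Weisz et al. (2022) is $\tilde O(\sqrt d\,\varepsilon_0/(1-\gamma))$.

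## 6 Learning Partitions via Soft Option Interruption

We now run SHIFT on the Option-MDP. The prior pays at most $\rho/2$ in expected fees, so $R=\rho+1/(1-\gamma)$ is valid. Combining Theorem 1 with (2) proves the following.

**Theorem 3 (Competing with every partition).** *Let $k\ge1$, and let $\varepsilon\in[12\eta D_k,R]$ be positive. After*

$$O\Big(k\,\log\frac{2m}{1-\gamma}\;\log\frac{3RD_k}{\varepsilon}\Big)$$

*evaluations, SHIFT returns a hierarchical policy that is, at every state, within $\varepsilon$ of every hierarchical policy with $k$ switches.*

The evaluation error is multiplied by $O(k\log\frac{2m}{1-\gamma})$, compared with $m/(1-\gamma)^2$ in the bound for IHOMP. The competing partitions may have any shape and may reuse options. If some partition with $k$ switches repairs the problem, then SHIFT repairs it up to $\varepsilon$.

The library may consist of the options learned by IHOMP, the primitive actions, or a fine grid over a parametric policy class. Its size enters the loss and the number of evaluations only logarithmically, although each evaluation covers all the options.

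**Running time.** In a finite MDP, an evaluation is a diagonally dominant linear system, which can be solved in nearly linear time. Let $N$ be the number of state-action pairs plus the number of nonzero transition probabilities. We count arithmetic operations, comparisons, exponentials and logarithms at unit cost. In the next theorem, $\tilde O$ hides powers of $\log\frac{NH}{\varepsilon\delta p_{\min}}$.

**Theorem 4 (Nearly linear time).** *Let $|r|\le1$ and $\varepsilon,\delta\in(0,\frac12)$. Given a finite MDP, a prior, $H$ and $D\ge1$, a randomized algorithm runs in time $\tilde O(ND)$ and, with probability at least $1-\delta$, returns $\pi$ with $V^\pi\ge V^\sigma-\varepsilon$ for all $\sigma$ with $\|L^\sigma\|_\infty\le D$. In particular:*

*(a) For any stochastic matrix $P$, any $\gamma<1$ and any payoffs $|z|\le1$, the optimal stopping problem $v=\max\{z,\,r+\gamma Pv\}$ can be solved to accuracy $\varepsilon$ in time $\tilde O(N)$.*

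*(b) Suppose $\rho>0$, and that without fees all policy values in the Option-MDP lie in $[0,B]$. Then an $\varepsilon$-optimal hierarchical policy can be found in time $\tilde O(N(1+B/\rho))$.*

Part (b) covers goal-reaching tasks with $B=1$. In both parts the discount enters only through $\log\frac1{1-\gamma}$.

Problem (a) is also the discrete obstacle problem. For $n$ states, the classical bound for policy iteration is about $n$ linear solves (Bokanowski et al., 2009). General MDP algorithms have terms polynomial in $1/(1-\gamma)$ (Jin et al., 2024) or of order $n^{2.5}$ (van den Brand et al., 2021). The recently announced strongly polynomial algorithm for linear programming (OpenAI, 2026) removes the discount from the operation count, but does not give nearly linear time.

Chen, Peng and Wang (2021) obtained nearly linear time for obstacle problems on *undirected* graphs. Chen and Goldberg (2018) gave a horizon-free expansion for optimal stopping, which uses $1/\varepsilon$ nested path-dependent expectations. To our knowledge, (a) is the first nearly linear bound for arbitrary chains with polylogarithmic dependence on both the horizon and the accuracy.

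## 7 Examples and Lower Bounds

**The corridor.** Two examples show what softening the interruptions achieves. Let $n=\lfloor\frac1{2(1-\gamma)}\rfloor\ge2$, so that $\gamma^n\ge\frac12$. In state $s\in\{1,\dots,n\}$, the agent either *advances* to $s+1$ with no reward, or *collects* $z_s$ and ends the episode. Advancing from $n$ also ends the episode. Greedy interruption evaluates the current policy and then takes the apparently better choice at each state. Start it from "always advance". When all $z_s>0$, one iteration gives "always collect".

*Slow convergence.* Let $z_n=1$ and $z_s=\frac14$ otherwise, and use exact evaluations. After $j\le n$ iterations the policy advances exactly at the states $n-j<s<n$. For $j<n$ its value at state $1$ is $\frac14$, while $V^*(1)\ge\frac12$. So $\Omega(1/(1-\gamma))$ iterations are needed.

*Error amplification.* Let $0<\eta\le1/n$ and $z_s=s\eta\gamma^{-s}/2$. Under "always collect", advancing gains $\gamma z_{s+1}-z_s=\eta\gamma^{-s}/2\le\eta$. An evaluator that adds $\eta$ to *collect* and subtracts $\eta$ from *advance* keeps this policy in place forever. Its loss at state $1$ is $(n-1)\eta/(2\gamma)=\Omega(\eta/(1-\gamma))$.

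In both examples, take a prior that collects with probability $(1-\gamma)/2$. Every policy then has description length at most $D=1+\log\frac2{1-\gamma}$. Theorem 1 applies with this $D$, an exponential improvement in the dependence on the horizon.

**The dependence on description length is necessary.** For the lower bound, we let an algorithm query any policy together with any state cost $c:S\to[0,2]$. It receives $r+PV$ up to error $\eta$, where $V$ is the value of that policy under the reward $r-c$. It knows the state and action sets, but not the rewards or transitions. With two actions, the uniform prior and $R=1$, this includes all the queries of Theorems 1 and 2.

**Theorem 5.** *Fix integers $k\ge2$ and $q\ge1$, an error $0<\eta\le1/k$, and a randomized algorithm that makes at most $q$ queries. Consider finite MDPs with at most two actions per state and values in $[0,1]$, in which every policy has description length at most $k\log2$ under the uniform prior.*

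*(a) For some such MDP and evaluator, with probability at least $0.9$, the output loses at least $k\eta/3$ at some state.*

*(b) If $q\le(k-1)/\lceil\log_2((4k+6)/\eta)\rceil$, the same holds with loss at least $1/3$.*

So, for algorithms whose number of queries does not depend on the number of states, the loss $O(\eta D)$ is optimal up to a constant. The number of evaluations in Theorem 1 is optimal up to logarithmic factors in $D$ and $1/\eta$.

## 8 Discussion

We have shown that approximate policy iteration need only pay for the information in the decisions it competes with. A hierarchy provides a prior under which long behaviors are cheap to describe. It therefore reduces both the number of evaluations and the effect of misspecification, and it does so even when the partition is unknown.

The results have three limits. The evaluation error is measured uniformly over states, as in the analysis of IHOMP, and we prove nothing for average-case error. The running time in Theorem 4 is linear in the size of the option library, so very large libraries need further structure. Finally, we do not know whether the $D^2$ in Theorem 2 can be reduced to $D$.

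# Supplementary Material

## A Proof of Theorem 1

**Lemma 1 (One state).** *Let $\pi$ and $\nu$ have full support, let $\|\hat Q-Q\|_\infty\le\eta$, and let $p=\mathrm{Update}(\pi,\nu,\hat Q,\tau)$. Define $F(\mu)=\langle\mu,Q\rangle-\tau\,\mathrm{KL}(\mu\|\nu)$. Then:*

1. *$p\propto\nu\,e^{\tilde Q/\tau}$ for some $\tilde Q$ with $\|\tilde Q-Q\|_\infty\le2\eta$.*
2. *$F(p)\ge F(\pi)$.*
3. *$Q(a)+\tau\log\nu(a)-F(p)\le(\tau-4\eta)\log p(a)$ for every action $a$.*

*Proof.* Put $\tilde Q(a)=\tau\log\frac{p(a)}{c\,\nu(a)}$ and $\xi=Q-\tilde Q$. By (3), $|\tilde Q-\hat Q|\le\eta$. Hence $|\xi|\le2\eta$, which is part 1. Substituting $Q=\tilde Q+\xi$ gives, for every distribution $\mu$,

$$F(\mu)=-\tau\log c-\tau\,\mathrm{KL}(\mu\|p)+\langle\mu,\xi\rangle. \tag{4}$$

If $p(a)>\pi(a)$, then $p(a)$ is the left endpoint in (3). So $\tilde Q(a)=\hat Q(a)-\eta$, and $\xi(a)\ge0$. Similarly, $p(a)<\pi(a)$ implies $\xi(a)\le0$. Therefore

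$$F(p)-F(\pi)=\tau\,\mathrm{KL}(\pi\|p)+\langle p-\pi,\xi\rangle\ge0.$$

Finally, by (4), the left side of part 3 equals $\tau\log p(a)+\xi(a)-\langle p,\xi\rangle$. Moreover,

$$\xi(a)-\langle p,\xi\rangle=\sum_{a'\ne a}p(a')\big(\xi(a)-\xi(a')\big)\le4\eta\,(1-p(a))\le-4\eta\log p(a).\qquad\blacksquare$$

Fix any policy $\sigma$, and define the *deficit* of $\pi$ at temperature $\tau$ by

$$u^\pi_\tau=V^\sigma-\tau L^\sigma-V^\pi_\tau.$$

This function is bounded, because $r$ is bounded and $p_{\min}>0$.

**Lemma 2 (One iteration).** *Let $\pi'$ be obtained from $\pi$ by one iteration of SHIFT at a temperature $\tau>0$ with $\tau\ge8\eta$. Put $\lambda=\tau/2$. If $u^\pi_\tau\le U$ everywhere, where $U\ge0$, then*

$$u^{\pi'}_\tau\le U-\lambda\big(1-e^{-U/\lambda}\big)\le\max\{\tau/2,\;U-\tau/4\}.$$

*Proof.* Apply Lemma 1 at each state $s$, with $Q=Q^\pi_\tau(s,\cdot)$ and $\nu=\pi_0(\cdot|s)$. Write $F_s$ for the resulting objective, so that $F_s(\pi)=V^\pi_\tau(s)$. Define

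$$b(s)=F_s(\pi')-F_s(\pi)\ge0,\qquad w=V^{\pi'}_\tau-V^\pi_\tau,\qquad u=u^\pi_\tau.$$

The Bellman equation for $\pi'$ reads $V^{\pi'}_\tau(s)=F_s(\pi')+P_{\pi'}w(s)$. Thus $w=b+P_{\pi'}w$, and (1) gives

$$w=\sum_{t\ge0}P_{\pi'}^t\,b. \tag{5}$$

The function $V^\sigma-\tau L^\sigma$ is the value of $\sigma$ under the reward $r+\tau\log\pi_0$. Its Bellman equation gives

$$u(s)=\sum_a\sigma(a|s)\big[Q^\pi_\tau(s,a)+\tau\log\pi_0(a|s)+P_au(s)\big]-F_s(\pi).$$

By Lemma 1(3) and $\tau-4\eta\ge\lambda$,

$$u(s)\le b(s)+\max_a\big[\lambda\log\pi'(a|s)+P_au(s)\big]. \tag{6}$$

We convert (6) into a linear inequality for $P_{\pi'}$. Let

$$\varphi(x)=\lambda e^{-U/\lambda}\max\{e^{x/\lambda}-1,\,0\}.$$

This function is nonnegative, nondecreasing and convex, with $\varphi(0)=0$. It is $1$-Lipschitz on $(-\infty,U]$. For $p\in(0,1]$, the inequality $pe^{x/\lambda}-1\le p(e^{x/\lambda}-1)$ gives

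$$\varphi(x+\lambda\log p)\le p\,\varphi(x). \tag{7}$$

Fix $s$. Let $a$ attain the maximum in (6), and let $y$ be that maximum. Both $u(s)$ and $y$ are at most $U$, and $u(s)\le y+b(s)$ with $b(s)\ge0$. Therefore

$$
\begin{aligned}
\varphi(u(s))&\le b(s)+\varphi(y)\\
&\le b(s)+\pi'(a|s)\,\varphi\big(P_au(s)\big)\\
&\le b(s)+\pi'(a|s)\,P_a(\varphi\circ u)(s)\\
&\le b(s)+P_{\pi'}(\varphi\circ u)(s).
\end{aligned}
$$

The first line uses monotonicity and the Lipschitz bound. The second is (7). The third is Jensen's inequality, with the missing mass of the kernel placed at the value $0$. The fourth uses $\varphi\ge0$.

By (1) and (5), $\varphi\circ u\le w$. Since $x-\varphi(x)$ is nondecreasing on $(-\infty,U]$,

$$u^{\pi'}_\tau=u-w\le u-\varphi\circ u\le U-\varphi(U).$$

This is the first inequality of the lemma. The second is clear when $U\le\lambda$. When $U>\lambda$, it follows from $1-e^{-1}>\frac12$. $\blacksquare$

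*Proof of Theorem 1.* Fix $\sigma$ with $\|L^\sigma\|_\infty\le D$. Let $\pi_j$ be the policy after phase $j$, and put $\tau_0=2^J\tau\ge2R$. We show by induction that $u^{\pi_j}_{\tau_j}\le\tau_j/2$.

For $j=0$, we have $V^{\pi_0}_{\tau_0}=V^{\pi_0}$. So the deficit is at most $R\le\tau_0/2$.

For $j\ge1$, lowering the temperature from $\tau_{j-1}=2\tau_j$ to $\tau_j$ cannot lower a regularized value. Hence

$$u^{\pi_{j-1}}_{\tau_j}\le u^{\pi_{j-1}}_{\tau_{j-1}}+\tau_jL^\sigma\le\tau_j(1+D).$$

By Lemma 2, $K\ge4D+2$ iterations reduce this bound to $\tau_j/2$.

At $j=J$ we obtain $V^\pi\ge V^\pi_\tau\ge V^\sigma-\tau L^\sigma-\tau/2$. The algorithm does not depend on $\sigma$, so this holds for all such $\sigma$ at once. For the last statement, $\tau=2\varepsilon/(3D)$ lies in $[8\eta,R]$ and satisfies $\tau(D+\frac12)\le\varepsilon$. $\blacksquare$

## B Proof of Theorem 2

Let $a^*(s)$ be the action of the optimal policy in the statement, and let $P_*$ be its kernel. For a policy $\pi$, define

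$$u=V^*-V^\pi\ge0,\qquad \ell(s)=-\log\pi(a^*(s)|s),\qquad \Lambda=\sum_{t\ge0}P_*^t\ell.$$

Initially $u\le R$ and $\Lambda\le D$. Primes will denote these quantities after an update.

**One update.** Suppose that $u\le G$, $4\eta\le G$, and $\tau=G/\theta$ with $\theta\le\frac14$. Apply Lemma 1 with anchor $\nu=\pi$, and let $g=\langle\pi'-\pi,Q^\pi\rangle$ at each state. Here $F(\pi)=V^\pi$ and $F(\pi')\le V^\pi+g$, so Lemma 1(2) gives $g\ge0$. The improvement $w=u-u'$ satisfies $w=g+P_{\pi'}w$. Hence $w\ge0$, and

$$g\le w-\pi'(a^*)P_*w\le w-P_*w+\ell'\,P_*w.$$

Also $Q^\pi(\cdot,a^*)-V^\pi=u-P_*u$. Lemma 1(3) at $a^*$ now yields

$$
\begin{aligned}
(\tau-4\eta)\ell'&\le\tau\ell-(u-P_*u)+g\\
&\le\tau\ell-(u'-P_*u')+\ell'\,(P_*u-P_*u').
\end{aligned}\tag{8}
$$

Next we bound the growth of $\ell$. Every action satisfies $Q^\pi(s,a)\le V^*(s)\le Q^\pi(s,a^*)+G$. By Lemma 1(1), the odds against $a^*$ therefore grow by a factor of at most $e^{(G+4\eta)/\tau}\le e^{2\theta}$. Since $\ell=\log(1+\text{odds})$ is concave in the odds and vanishes at zero,

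$$\ell'\le e^{2\theta}\ell\le(1+4\theta)\ell\le2\ell. \tag{9}$$

In particular, $\ell$ remains bounded.

Put $h=\ell\,(\tau+P_*u)$ and $\kappa=4\theta^2+8\eta/\tau$. Rearranging (8), and then using (9), $0\le P_*u\le G$ and $\ell\le h/\tau$, gives

$$
\begin{aligned}
h'&\le h+(\ell'-\ell)P_*u+4\eta\ell'-(u'-P_*u')\\
&\le(1+\kappa)h-(u'-P_*u').
\end{aligned}
$$

Let $\Psi=\sum_tP_*^th$. Applying $\sum_tP_*^t$ to both sides, the last term telescopes, and we obtain

$$\Psi'\le(1+\kappa)\Psi-u'. \tag{10}$$

**One phase.** The function $u$ never increases, so $u\le G$ persists throughout a phase. Also $\tau\Lambda\le\Psi\le\tau(1+\theta)\Lambda$. Iterating (10) $K$ times gives

$$\tau\Lambda_{\rm end}+Ku_{\rm end}\le\tau\,e^{\theta+\kappa K}\Lambda_{\rm start}. \tag{11}$$

**All phases.** Let $G_j=2^{-j}R$, and let $\kappa_j=4\theta^2+8\eta\theta/G_j$ be the value of $\kappa$ in phase $j$. We have $G_J>\varepsilon/2\ge96\eta D$ and $\theta\le1/50$, so the conditions on $\eta$ and $\theta$ hold in every phase. Using $\theta K=6D$,

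$$\sum_{j<J}(\theta+\kappa_jK)\le\frac{6DJ}{K}+\frac{144D^2J}{K}+\frac{48\eta D}{G_J}\le\frac6{300}+\frac{144}{300}+\frac12=1.$$

We claim that at the start of phase $j$,

$$u\le G_j\qquad\text{and}\qquad\Lambda\le D\exp\sum_{i<j}(\theta+\kappa_iK).$$

This holds for $j=0$. If it holds for $j$, then (11) gives the next bound on $\Lambda$. It also gives $u_{\rm end}\le3DG_j/(\theta K)=G_{j+1}$. After the last phase, $u\le G_J\le\varepsilon$. $\blacksquare$

## C Proof of Theorem 4

We use the solver for row diagonally dominant systems of Cohen et al. (2018), which builds on the reduction of Cohen et al. (2016), in the following form.

**Fact.** *Let $P$ be a nonnegative matrix with row sums at most one, and with at most $N$ rows and $N$ nonzero entries. Let $\zeta,\varepsilon',\delta'\in(0,\frac12)$. Given a vector $g$, one can compute, with probability at least $1-\delta'$, a vector within $\varepsilon'\|g\|_\infty$ of $(I-(1-\zeta)P)^{-1}g$ in the maximum norm. The time is $N\log^{O(1)}\frac N{\zeta\varepsilon'\delta'}$.*

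Every policy has description length at most $H\log(1/p_{\min})$, so we may assume $D\le1+H\log(1/p_{\min})$. Apply Theorem 1 with $R=2H$ and $\eta=\varepsilon/(12D)$.

An evaluation asks for $V=(I-P_\pi)^{-1}g$, where $g=r_\pi-\tau_j\mathrm{KL}(\pi\|\pi_0)$. Since $\tau_j\le2R$,

$$\|g\|_\infty\le C:=1+4H\log(1/p_{\min}).$$

Let $V_\zeta=(I-(1-\zeta)P_\pi)^{-1}g$. Then $V-V_\zeta=\zeta(I-P_\pi)^{-1}P_\pi V_\zeta$, which has norm at most $\zeta H^2C$. The Fact, with $\zeta=\eta/(2H^2C)$ and $\varepsilon'=\eta/(2C)$, therefore gives $\hat V$ within $\eta$ of $V$ in time $\tilde O(N)$. So $\hat Q=r+P\hat V$ has error at most $\eta$.

Each policy update takes time $O(N\log N)$. There are $JK=\tilde O(D)$ iterations, and we take $\delta'=\delta/(JK)$. This proves the general statement.

For (a), let the prior stop with probability $(1-\gamma)/2$. A policy stops at most once, and continues at most $1/(1-\gamma)$ times in expectation. So every policy has description length at most $1+\log\frac2{1-\gamma}$. Running the algorithm with $\varepsilon/2$ and evaluating its output to accuracy $\varepsilon/2$ gives $v$ to accuracy $\varepsilon$.

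For (b), a policy that never interrupts has nonnegative value. So an optimal policy pays at most $B$ in expected fees from every state, and has at most $1+B/\rho$ switches. Now apply (2). $\blacksquare$

## D Proof of Theorem 5

Both instances have layers of width proportional to $W$, with random hidden parameters. We define an *ideal* evaluator and show that, with probability tending to one as $W\to\infty$, all its answers are $\eta$-accurate and the output has the stated loss. For large $W$, some fixed choice of the parameters then has this property with probability at least $0.9$. The actual evaluator gives the ideal answer whenever it is $\eta$-accurate, and the exact answer otherwise.

Each $o(1)$ below comes from Hoeffding's inequality, applied conditionally on a query or on the output to an average of $W$ independent bounded variables. There are only $O(qk)$ such averages. Write $\bar c_j$ for the average of the queried cost over layer $j$.

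**(a)** There are $k$ layers of $W$ states. Both actions lead to a uniform state of the next layer, and the episode ends after layer $k$. Each state $x$ has an independent uniform hidden action $a_x$, which pays $\eta$. The other action pays nothing.

Let $p_j$ be the average of $\pi(a_x|x)$ over layer $j$. At a state $x$ of layer $i$, the true answer is

$$\eta\,\mathbf 1\{a=a_x\}+\sum_{j>i}(\eta p_j-\bar c_j).$$

The ideal evaluator answers $\eta/2+\sum_{j>i}(\eta/2-\bar c_j)$. This does not involve the hidden actions, so all queries and the output are independent of them. Hence $p_j=\frac12+o(1)$ throughout, and every error is at most $\eta/2+o(1)$. The output has average value $k\eta/2+o(1)$ on layer $1$, where $V^*=k\eta$.

**(b)** There are $k+1$ layers, each with $W$ pairs of states. In each pair, one uniformly chosen state is *live* and the other is *dead*. Each live state $x$ in the first $k$ layers has a uniform hidden action $a_x\in\{0,1\}$. All these choices are independent.

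The hidden action at a live state leads to a uniform live state of the next layer. Every other state-action pair leads to a uniform dead state of the next layer. The last layer has one action, which ends the episode and pays $1$ at live states. There are no other rewards.

For a query $(\pi,c)$, let $v_j^\pm$ and $c_j^\pm$ be the averages of the value and the cost over the live $(+)$ and dead $(-)$ states of layer $j$. Let $p_j$ be the average of $\pi(a_x|x)$ over its live states, and put $g_j=v_j^+-v_j^-$. Then

$$v_j^-=v_{j+1}^--c_j^-,\qquad g_j=p_jg_{j+1}+c_j^--c_j^+,\qquad |g_j|\le2k+3. \tag{12}$$

Every true answer in a layer $i\le k$ equals $v_{i+1}^-$ or $v_{i+1}^+$.

Let $b=\lceil\log_2((4k+6)/\eta)\rceil$ and $f_t=k+1-tb$. On query $t$, the ideal evaluator answers exactly in the layers $i\ge f_t$. In the layers $i<f_t$, it answers

$$v^-_{f_t}-\sum_{i<j<f_t}\bar c_j.$$

These answers use only the hidden parameters of layers $f_t$ and later.

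Query $t$ is therefore independent of the parameters of the layers $j<f_{t-1}$. In those layers, $p_j=\frac12+o(1)$ and $c_j^\pm=\bar c_j+o(1)$. By (12), for all $j\le f_t$,

$$|g_j|\le2^{-b}(2k+3)+o(1)\le\eta/2+o(1).$$

Together with the first identity in (12), this shows that every ideal answer has error at most $\eta/2+o(1)$.

The hypothesis on $q$ gives $f_q\ge2$, so the output is independent of the parameters of layer $1$. Its average value on the live states of that layer is at most $p_1=\frac12+o(1)$, while their optimal value is $1$. $\blacksquare$
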